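# A Short Proof of Last-Iterate Guarantees in Co-coercive Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chandak, Tamizholi and Bambos bounded the last-iterate mean-square residual of vanilla stochastic gradient descent in co-coercive games, under noise whose second moment may grow with the iterates. We give a short proof of their theorem using the Moreau envelope of the squared residual. This function is within a factor of two of the squared residual, and one update increases its expectation by at most a constant times the squared stepsize. One telescoping sum then gives the theorem for all admissible stepsizes, without its logarithmic factor. The proof uses no filtered noise, auxiliary trajectory or double sum. The same function yields almost sure convergence, and varying its parameter gives a short proof of the optimal rate of Tamizholi, Chandak and Singh.

## I. Introduction

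In many multi-agent systems, each agent repeatedly adjusts its action along a noisy gradient of its own utility. Payoffs depend on the profile currently being played, so it is important to know how quickly this profile, the *last iterate*, approaches a Nash equilibrium (NE).

In *co-coercive games*, progress is measured by the residual $\|v(x)\|$, where $v$ collects the players' gradients. With exact feedback, a rate follows from two facts: the squared residuals have a finite stepsize-weighted sum, and they are non-increasing. Persistent noise preserves the first fact in expectation but destroys the second.

Chandak, Tamizholi and Bambos [1] nevertheless proved a last-iterate bound for vanilla stochastic gradient descent (SGD), with best rate $O(\log(t)/t^{1/3})$. Their proof, and the later ones known to us, construct auxiliary processes with monotone or nearly monotone residuals and then estimate how far SGD strays from them.

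We work with the SGD iterates alone and replace the squared residual by

$$
W(x)=\inf_{y}\left\{\|v(y)\|^2+\lambda^{-2}\|x-y\|^2\right\},\tag{1}
$$

where $\lambda$ is the co-coercivity constant. An exact gradient step applied to both $x$ and $y$ increases neither term in the braces. Since $x$ appears only in a squared distance, centered noise contributes only its variance. Thus $W$ is nearly monotone along SGD, and the noiseless argument applies to it.

### A. Related Work

Lin et al. [2] obtained last-iterate rates in co-coercive games when the noise vanishes at equilibrium. Combining summability with monotonicity is standard for deterministic Krasnosel'skii–Mann (KM) iterations [3]. To handle persistent noise, [1] subtracts a filtered noise sequence from the iterates, a device also used by Bravo and Cominetti [4]. It bounds the filter, analyzes the shifted iterates as an inexact KM iteration, and evaluates a double sum in three regimes.

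The closest work, and the simplest earlier argument we know for these rates, is that of Cortild, Cartis and Peypouquet [5, Theorem 2.11 and Corollary 2.12]. It is stated for sampled nonexpansive maps but adapts to the present noise model. They start a noiseless trajectory at every past iterate, bound its distance from the last iterate, and average over the starting times. This leads to the same type of double sum and the same three regimes. Tamizholi, Chandak and Singh [6] combine such trajectories with a nonlinear recursion for suffix averages and obtain the optimal rate.

The elementary facts in our Lemmas 1 and 2 are shared with these works; see in particular [6, Lemma 3], where an equilibrium is also treated as a special comparison point. Our simplification lies in the passage from these facts to the last iterate. The infimum in (1) replaces the whole family of restarted trajectories, so only consecutive iterates are ever compared.

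The envelope construction is due to Moreau [7]. It has served as a potential for weakly convex objectives [8] and for smoothing Lyapunov functions in stochastic approximation [9], [10]. Condat and Richtárik [11], who credit an earlier observation of Grimmer and Shen, analyze the last iterate of convex SGD through an envelope of the objective with a horizon-dependent parameter. Our proof of Theorem 3 uses a parameter of that kind. We have not seen the envelope of the squared residual used for the present problem. The contribution is the proof, as the rates are already known.

### B. Outline and Notation

Sections II and III describe the games and the dynamics. Section IV states the results, Section V gives the lemmas, and Section VI concludes. Complete proofs are in the appendices. The main result, Theorem 2, needs only Lemmas 1–3 and Appendix I-B.

Norms and inner products are Euclidean. Superscripts index players and subscripts index time.

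## II. Co-coercive Games

There are $N$ players. Player $n$ selects $x^n\in\mathbb R^d$ and has a continuously differentiable utility $u^n$, a function of the profile $x=(x^1,\dots,x^N)\in\mathbb R^{Nd}$. Write

$$
v(x)=\big(\nabla_{x^1}u^1(x),\dots,\nabla_{x^N}u^N(x)\big).
$$

**Definition 1.** The game is *$\lambda$-co-coercive*, where $\lambda>0$, if all profiles $x,y$ satisfy

$$
\langle x-y,\,v(x)-v(y)\rangle\le-\lambda\|v(x)-v(y)\|^2.\tag{2}
$$

By Cauchy–Schwarz, (2) makes $v$ Lipschitz with constant $1/\lambda$. It also makes each utility concave in its player's own action, so the set of NE is $\mathcal X^*=\{x:v(x)=0\}$.

**Assumption 1.** The game is $\lambda$-co-coercive and has an NE. We fix one and call it $x^*$.

## III. Stochastic Gradient Dynamics and Noise Model

From an arbitrary fixed profile $x_0$, the players' joint update is

$$
x_{t+1}=x_t+\beta_t\big(v(x_t)+M_{t+1}\big).\tag{3}
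$$

Here $\beta_t$ is the stepsize and $M_{t+1}$ is the error in the observed gradients. Let $\mathcal F_t=\sigma(x_0,M_1,\dots,M_t)$.

**Assumption 2.** For every $t\ge0$,

$$
\mathbb E[M_{t+1}\mid\mathcal F_t]=0,\qquad
\mathbb E\big[\|M_{t+1}\|^2\mid\mathcal F_t\big]\le s_t:=\sigma^2\big(1+\|x_t\|^2\big).
$$

This is the noise model of [1]. Since $v$ is Lipschitz, induction shows that every $x_t$ is square-integrable.

A one-player example shows why the squared residual is itself a poor potential. Let $v(x)$ equal $1-x$ for $x\le0$, $1$ for $0\le x\le1$, and $2-x$ for $x\ge1$. This game is $1$-co-coercive. If $x_t=0$, $\beta_t\le1/3$, and $M_{t+1}=\pm2$ with equal probability, the mean-square residual rises from $1$ to $1+\beta_t+\beta_t^2/2$. Increases of order $\beta_t$ are not summable. For $W$, the increases will be of order $\beta_t^2$.

## IV. Main Results

We use the stepsizes of [1], but do not need its additional condition $T_0\ge(2b)^{1/(1-b)}$.

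**Assumption 3.** The stepsizes are $\beta_t=(t+T_0)^{-b}$, with $1/2<b<1$ and $T_0\ge\max\{1,\lambda^{-1/b}\}$.

They are therefore decreasing, non-summable and square-summable, and they satisfy

$$
\beta_t\le\lambda,\qquad T_0^{-b}(t+1)^{-b}\le\beta_t\le(t+1)^{-b}.\tag{4}
$$

All our bounds are expressed through the constant

$$
\Gamma=\Big(\tfrac12+\|x^*\|^2+\|x_0-x^*\|^2\Big)\exp\Big(2\sigma^2\sum_{i\ge0}\beta_i^2\Big).
$$

We begin with almost sure convergence [1, Theorem 1].

**Theorem 1.** *Under Assumptions 1–3, the distance from $x_t$ to $\mathcal X^*$ tends to zero almost surely.*

The proof, in Appendix I-A, needs no limiting ODE. The main result is the following last-iterate bound.

**Theorem 2.** *Under Assumptions 1–3, for every $t\ge0$,*

$$
\mathbb E\|v(x_t)\|^2\le\frac{C_1}{(t+1)^{1-b}}+\frac{C_2}{(t+1)^{2b-1}},
$$

*where $C_1=2\Gamma T_0^b/\lambda$ and $C_2=2\sigma^2\Gamma/(\lambda^2(1-b))$.*

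The proof is in Appendix I-B. Keeping the slower of the two powers gives

$$
\mathbb E\|v(x_t)\|^2\le(C_1+C_2)\cdot
\begin{cases}
(t+1)^{-(2b-1)},& b\in(\tfrac12,\tfrac23),\\
(t+1)^{-1/3},& b=\tfrac23,\\
(t+1)^{-(1-b)},& b\in(\tfrac23,1).
\end{cases}
$$

This is [1, Theorem 3] with the factor $\log(t+1)$ removed from the middle case. That case of [1] must be read for $t\ge1$, because its right-hand side vanishes at $t=0$. It then follows with constant $(C_1+C_2)/\log2$.

A variation of the argument recovers, in this setting, the rate proved and shown to be optimal in [6, Theorem 3].

**Theorem 3.** *Under Assumptions 1–3, there is a constant $C_3$ such that, for every $t\ge0$,*

$$
\mathbb E\|v(x_t)\|^2\le\frac{C_3}{(t+1)^{1-b}}.
$$

Appendix I-C gives the proof and an explicit $C_3$.

## V. Proof Outline

Assumptions 1–3 hold throughout this section, and the lemmas are proved in Appendix II. Let $G_t(y)=y+\beta_tv(y)$ denote an exact gradient step. The first lemma records what one step does.

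**Lemma 1.** *For every $t\ge0$ and every fixed profile $y$:*

*a)* $\|v(G_t(y))\|\le\|v(y)\|$.

*b)* $\mathbb E\big[\|x_{t+1}-G_t(y)\|^2\mid\mathcal F_t\big]\le\|x_t-y\|^2-\lambda\beta_t\|v(x_t)-v(y)\|^2+\beta_t^2s_t$.

We use this lemma in two ways. Taking $y=x^*$ gives the standard bounds on the noise and on the weighted residuals.

**Lemma 2.** *We have $\mathbb E s_t\le2\sigma^2\Gamma$ for every $t\ge0$, and $\lambda\sum_{i\ge0}\beta_i\,\mathbb E\|v(x_i)\|^2\le\Gamma$.*

Minimizing over $y$ instead gives the missing monotonicity.

**Lemma 3.** *The function $W$ in (1) satisfies:*

*a)* $\tfrac12\|v(x)\|^2\le W(x)\le\|v(x)\|^2$ *for every $x$.*

*b)* $\mathbb E[W(x_{t+1})\mid\mathcal F_t]\le W(x_t)+\lambda^{-2}\beta_t^2s_t$ *for every $t\ge0$.*

Hence $\mathbb EW(x_t)$ has a small time average and increases by at most $O(\beta_t^2)$ per step. Its last term can exceed that average only by $O(t^{1-2b})$, which gives Theorem 2.

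The remaining lemma is used only for Theorem 3. For $a>0$, let

$$
W_a(x)=\inf_y\left\{\|v(y)\|^2+a\|x-y\|^2\right\}.
$$

A small $a$ makes the potential less sensitive to noise, while $a\ge\lambda^{-2}$ makes it control the residual. The negative term in Lemma 1(b), which Lemma 3 discards, lets us raise $a$ gradually at little cost.

**Lemma 4.** *If $a>0$, $\eta\ge0$ and $a'=(1+\eta)a$, then for every $t\ge0$,*

$$
\mathbb E[W_{a'}(x_{t+1})\mid\mathcal F_t]\le\Big(1+\frac{\eta^2}{\lambda\beta_ta'}\Big)W_a(x_t)+a'\beta_t^2s_t.
$$

## VI. Conclusion

Once the squared residual is replaced by its Moreau envelope, the last-iterate theorem of [1] follows from summability and near-monotonicity, much as in the noiseless case. The near-monotonicity uses only that an exact step is nonexpansive and does not increase the residual. It would be interesting to apply the construction to other learning rules with these two properties.

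## References

[1] S. Chandak, R. Tamizholi, and N. Bambos, "Last-iterate guarantees for learning in co-coercive games," arXiv:2604.19065, 2026.

[2] T. Lin, Z. Zhou, P. Mertikopoulos, and M. Jordan, "Finite-time last-iterate convergence for multi-agent learning in games," in *Proc. ICML*, 2020, pp. 6161–6171.

[3] D. Davis and W. Yin, "Convergence rate analysis of several splitting schemes," in *Splitting Methods in Communication, Imaging, Science, and Engineering*, 2016, pp. 115–163.

[4] M. Bravo and R. Cominetti, "Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds," arXiv:2208.04193, 2022.

[5] D. Cortild, C. Cartis, and J. Peypouquet, "Stochastic Krasnoselskii-Mann iterations: Convergence without uniformly bounded variance," arXiv:2604.22581, version of September 2026.

[6] R. Tamizholi, S. Chandak, and R. Singh, "Optimal last-iterate bounds for nonexpansive stochastic approximation," arXiv:2611.13846, 2026.

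[7] J.-J. Moreau, "Proximité et dualité dans un espace hilbertien," *Bull. Soc. Math. France*, vol. 93, pp. 273–299, 1965.

[8] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," *SIAM J. Optim.*, vol. 29, no. 1, pp. 207–239, 2019.

[9] Z. Chen, S. T. Maguluri, S. Shakkottai, and K. Shanmugam, "Finite-sample analysis of stochastic approximation using smooth convex envelopes," arXiv:2002.00874, 2020.

[10] H. H. Nguyen and S. T. Maguluri, "Stochastic approximation for nonlinear discrete stochastic control: Finite-sample bounds," arXiv:2304.11854, 2023.

[11] L. Condat and P. Richtárik, "Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent," arXiv:2611.32428, 2026.

[12] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, 1971, pp. 233–257.

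## Appendix I. Proofs for Theorems 1, 2, 3

### A. Proof for Theorem 1

We use the following case of the Robbins–Siegmund theorem [12]. If $Z_t,\xi_t$ are nonnegative, integrable and adapted, $\mathbb E[Z_{t+1}\mid\mathcal F_t]\le Z_t+\xi_t$, and $\sum_t\xi_t<\infty$ almost surely, then $Z_t$ has a finite limit almost surely.

By Lemmas 2 and 3(a), the sums $\sum_t\beta_t^2s_t$ and $\sum_t\beta_tW(x_t)$ are almost surely finite. Lemma 1(b) with $y=x^*$ and Lemma 3(b) then show that $\|x_t-x^*\|^2$ and $W(x_t)$ converge almost surely. The second limit is zero because $\sum_t\beta_t=\infty$.

Thus, almost surely, $(x_t)$ is bounded and $v(x_t)\to0$. By continuity, all its limit points lie in $\mathcal X^*$, which proves the claim. ∎

### B. Proof for Theorem 2

Put $w_i=\mathbb EW(x_i)$. Take expectations in Lemma 3(b) and multiply by $i+1$. By Lemma 2 and (4),

$$
(i+1)w_{i+1}-iw_i\le w_i+\frac{2\sigma^2\Gamma}{\lambda^2}(i+1)^{1-2b}.
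$$

Sum over $0\le i<t$, add $w_t$ to both sides, and use $\sum_{j=1}^tj^{1-2b}\le\int_0^tu^{1-2b}\,du$. This gives

$$
(t+1)w_t\le\sum_{i=0}^tw_i+\frac{\sigma^2\Gamma}{\lambda^2(1-b)}(t+1)^{2-2b}.
$$

Since $w_i\le\mathbb E\|v(x_i)\|^2$ and $\beta_i\ge\beta_t$ for $i\le t$, Lemma 2 and (4) give

$$
\sum_{i=0}^tw_i\le\frac{\Gamma}{\lambda\beta_t}\le\frac{\Gamma T_0^b}{\lambda}(t+1)^b.
$$

Divide by $t+1$ and use $\mathbb E\|v(x_t)\|^2\le2w_t$. ∎

### C. Proof for Theorem 3

Fix $t\ge0$, let $p=2b\in(1,2)$, and set

$$
a_i=\frac1{\lambda\beta_t(t+1)}\Big(\frac{t+1}{t+1-i}\Big)^p,\qquad0\le i\le t.
$$

At each time $i<t$, apply Lemma 4 with $a=a_i$ and $a'=a_{i+1}$. Writing $k=t-i$, we have

$$
\eta_i=(1+1/k)^p-1\le3/k,\qquad\lambda\beta_ia_{i+1}\ge(t+1)^{p-1}k^{-p}.
$$

The product of the multiplicative factors in Lemma 4 is therefore at most

$$
\exp\Big(9(t+1)^{1-p}\sum_{k=1}^tk^{p-2}\Big)\le e^{9/(p-1)}.
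$$

For the additive terms, (4) gives $\beta_i^2\le(t+1-k)^{-p}$. By convexity of $u\mapsto u^p$,

$$
\sum_{i<t}a_{i+1}\beta_i^2\le a_0\sum_{k=1}^t\Big(\frac1k+\frac1{t+1-k}\Big)^p\le4\zeta(p)\,a_0,
$$

where $\zeta(p)=\sum_{k\ge1}k^{-p}$. Choosing $y=x^*$ shows that $W_{a_0}(x_0)\le a_0\Gamma$. Taking expectations, iterating, and using Lemma 2, we obtain

$$
\mathbb EW_{a_t}(x_t)\le e^{9/(p-1)}\big(1+8\sigma^2\zeta(p)\big)\Gamma a_0.
$$

Finally, $a_t\ge\lambda^{-2}$, so $\|v\|^2\le2W\le2W_{a_t}$. Also $a_0\le\lambda^{-1}T_0^b(t+1)^{b-1}$ by (4). The theorem follows with $C_3=e^{9/(2b-1)}\big(1+8\sigma^2\zeta(2b)\big)C_1$. ∎

## Appendix II. Proofs from Section V

### A. Proof for Lemma 1

Expanding the square and using (2) with $\beta_t\le\lambda$ gives, for all $x,y$,

$$
\|G_t(x)-G_t(y)\|^2\le\|x-y\|^2-\lambda\beta_t\|v(x)-v(y)\|^2.\tag{5}
$$

For (a), take $x=G_t(y)$ in (5). Then $G_t(x)-G_t(y)=\beta_tv(x)$ and $x-y=\beta_tv(y)$, so $\|v(x)\|\le\|v(y)\|$.

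For (b), expand the squared norm of

$$
x_{t+1}-G_t(y)=\big(G_t(x_t)-G_t(y)\big)+\beta_tM_{t+1}.
$$

The cross term has conditional mean zero. Bound the other two terms by (5) and Assumption 2. ∎

### B. Proof for Lemma 2

Define

$$
q_t=\tfrac12+\|x^*\|^2+\mathbb E\|x_t-x^*\|^2+\lambda\sum_{i<t}\beta_i\,\mathbb E\|v(x_i)\|^2.
$$

From $\|x_t\|^2\le2\|x^*\|^2+2\|x_t-x^*\|^2$ we get $\mathbb Es_t\le2\sigma^2q_t$. Since $v(x^*)=0$, Lemma 1(b) with $y=x^*$ yields

$$
q_{t+1}\le q_t+\beta_t^2\,\mathbb Es_t\le(1+2\sigma^2\beta_t^2)\,q_t.
$$

Hence $q_t\le q_0\exp\big(2\sigma^2\sum_i\beta_i^2\big)=\Gamma$ for every $t$, which gives both claims. ∎

### C. Proof for Lemma 3

For (a), the choice $y=x$ gives the upper bound. The lower bound holds because $v$ is $(1/\lambda)$-Lipschitz, so that for every $y$,

$$
\|v(x)\|^2\le2\|v(y)\|^2+2\lambda^{-2}\|x-y\|^2.
$$

For (b), note that by continuity the infimum in (1) may be restricted to the countable set $\mathbb Q^{Nd}$. In particular, $W$ is measurable. Fix $y\in\mathbb Q^{Nd}$ and use $G_t(y)$ as a candidate in (1) at the point $x_{t+1}$. By Lemma 1, almost surely,

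$$
\begin{aligned}
\mathbb E[W(x_{t+1})\mid\mathcal F_t]
&\le\|v(G_t(y))\|^2+\lambda^{-2}\,\mathbb E\big[\|x_{t+1}-G_t(y)\|^2\mid\mathcal F_t\big]\\
&\le\|v(y)\|^2+\lambda^{-2}\|x_t-y\|^2+\lambda^{-2}\beta_t^2s_t.
\end{aligned}
$$

Take the infimum over $y\in\mathbb Q^{Nd}$. ∎

### D. Proof for Lemma 4

Let $\mu=\lambda\beta_ta'$. Repeat the last display with $a'$ in place of $\lambda^{-2}$, keeping the negative term of Lemma 1(b):

$$
\mathbb E[W_{a'}(x_{t+1})\mid\mathcal F_t]\le\|v(y)\|^2+a'\|x_t-y\|^2-\mu\|v(x_t)-v(y)\|^2+a'\beta_t^2s_t.\tag{6}
$$

Almost surely, (6) holds for all rational $y$, and hence by continuity for all $y$. At each such outcome, choose a $y$ attaining $W_a(x_t)$. One exists because the function being minimized is continuous and coercive.

Put $r=\|v(y)\|$ and $h=W_a(x_t)^{1/2}$. Then $r\le h\le\|v(x_t)\|$, and therefore

$$
a\|x_t-y\|^2=h^2-r^2\le2h(h-r),\qquad\|v(x_t)-v(y)\|\ge h-r\ge0.
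$$

The first three terms on the right of (6) thus sum to at most

$$
h^2+2\eta h(h-r)-\mu(h-r)^2\le\Big(1+\frac{\eta^2}{\mu}\Big)h^2,
$$

where the last step completes the square in $h-r$. ∎
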